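# THE VALUE OF FORESIGHT IN CONVEX ∞-HORIZON PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A planner runs an undiscounted convex program whose technology changes arbitrarily over time, and sees only $h$ periods ahead. Following Evers [4], we assume that the primal and the dual problem both satisfy a uniform Slater condition. We determine the order of the smallest worst-case loss per period, relative to perfect foresight. Let the primal have curvature of order $p$ and the dual of order $q$, where $2\le p,q\le\infty$ and $\infty$ means none. Then this order is
$$h^{-1/(1-1/p-1/q)},$$
except that it is exponential for $p=q=2$. A single rule attains all these rates and meets every constraint exactly. Its bounds depend on the regularity and curvature constants, but not otherwise on the number $m$ of goods. In particular, the order is $h^{-2}$ for strongly convex costs under hard constraints.

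The customary method optimizes over all visible periods, executes the first, and repeats. We prove that no choice of terminal conditions lets it attain this order. Even for strongly convex costs, its worst-case loss with $m\ge2$ goods is at least a constant times $\min(1,m/h)$. For Lipschitz programs on a ball, with $m$ fixed, we give a terminal valuation under which its loss does tend to zero.

## 1. The Primal Problem

Fix a norm $|\cdot|$ on $R^m$, its dual norm $|\cdot|_*$, and a number $K\ge1$. A *regular program* is a sequence of functions $f_t:R^m\times R^m\to R\cup\{+\infty\}$, $t\ge1$, such that:

A1: $f_t$ is closed and convex.

A2: $f_t(0,b)\le K$ whenever $|b|\le1$.

A3: $f_t(x,y)\ge|y|-K$ for all $x,y$.

**Economic interpretation:** $f_t(x,y)$ is the cost of turning the stock $x$ into the stock $y$ in period $t$. It is infinite when this is impossible. Stocks are measured from a reference path, which by A2 can be sustained with a margin. Section 2 shows that A3 is the same condition for prices. We do not assume that the reference path can be regained from other stocks.

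**Definitions (1-D1 to 3):**

D1: A *path* is a sequence of stocks with $y_0=0$. Its cost over $T$ periods is $\sum_{t=1}^Tf_t(y_{t-1},y_t)$. Its *regret* $\mathrm{Reg}_T$ is the excess of this cost over the minimum among all paths.

D2: A *planner with foresight* $h\ge1$ chooses $y_t$ knowing only $f_1,\dots,f_{t+h}$. The planner may randomize. The program is fixed in advance.

D3: The planner's *loss* on a program is $\limsup_{T\to\infty}\mathbb E\,\mathrm{Reg}_T/T$.

**Proposition (1-P1):** The model of [4], with discount factor 1 and with primal and dual regular solutions, can be written as a regular program. Regret bounds for bounded paths carry over to that model, up to a change of units and an additive constant.

**Proof:** That model has closed convex sets $E_t$ of triples (utility, input, output), with nonnegative quantities and free disposal. Its regular solutions are bounded sequences $(\tilde\mu_t,\tilde x_t,\tilde y_t)\in E_t$ and $(\tilde\nu_t,\tilde u_t,\tilde v_t)$ satisfying, for some $\delta>0$,
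$$\tilde x_{t+1}\le\tilde y_t-\delta\mathbf 1,\qquad 0\le\tilde u_{t+1}\le\tilde v_t-\delta\mathbf 1,\qquad \mu-\tilde u_t\cdot x+\tilde v_t\cdot y\le\tilde\nu_t\ \text{ on }E_t .$$
By free disposal we may take $\tilde x_1$ equal to the initial stock. Write $\bar y=(\tilde x_{t+1}+y)^+$. Put
$$f_t(x,y)=-\sup\{\mu:(\mu,\tilde x_t+x,\bar y)\in E_t\}+\tilde u_t\cdot x-\tilde u_{t+1}\cdot y$$
if $\tilde x_{t+1}+y\ge-\delta\mathbf1$, and $f_t=+\infty$ otherwise. A negative stock is unusable in the next period, so this adds no infinite paths.

The function $f_t$ is closed and convex, and $f_t(0,b)$ is uniformly bounded above for $\|b\|_\infty\le\delta$. The dual inequalities give
$$f_t(x,y)\ge\delta\|\bar y\|_1-\text{const}\ge\delta\|y\|_\infty-\text{const}.$$
Now use the norm $\|\cdot\|_\infty/\delta$ and divide all costs by $\delta^2$.

The added linear terms telescope to $-\tilde u_{T+1}\cdot y_T$. This is bounded above on all feasible paths, and bounded on bounded paths. ∎

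The examples in Sections 5 and 6 satisfy A1 to A3. Free disposal is not imposed on them.

**Note (earlier work):** With a discount factor $\pi<1$, the finite horizon programs of [4, Section 6] have errors of order $\alpha^h$ for some $\alpha\in\,]\pi,1[$. This gives no information at $\pi=1$. Grinold [6] compares terminal conditions for such programs.

Without discounting, two regimes are known. For convex costs with linear switching costs, averaging staggered plans gives a competitive ratio $1+O(1/h)$, while rolling plans with a free end need not improve with $h$ [8]. For smooth, strongly convex costs with quadratic switching costs, the optimal rate is exponential [7].

Exponential estimates for general dynamics assume uniform second order and controllability conditions [11], perturbation bounds [9], or uniformly well conditioned linear programming bases [13]. None of these is assumed here. To our knowledge, the general rate, its attainment under A1 to A3, and lower bounds valid for all terminal conditions are new.

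## 2. The Dual Problem

**Definitions (2-D1 to 3):**

D1: The *dual cost* and the *value loss* at input prices $u$ and output prices $v$ are
$$f^d_t(u,v)=\sup_{x,y}\{v\cdot y-u\cdot x-f_t(x,y)\},$$
$$\ell_t(x,y;u,v)=f_t(x,y)+f^d_t(u,v)+u\cdot x-v\cdot y\ \ge0 .$$
Thus A3 says that $f_t^d(0,v)\le K$ whenever $|v|_*\le1$, which is A2 for the dual.

D2: A sequence $(y_t,v_t)$ is *competitive* on an interval of dates if $\ell_t(y_{t-1},y_t;v_{t-1},v_t)=0$ whenever $t-1$ and $t$ lie in the interval.

D3: Let $p,q\in[2,\infty]$ and $\gamma\in\,]0,1]$. A program has *curvature* $(p,q,\gamma)$ if, for every $t$, the equality $\ell_t(x,y;u,v)=0$ implies
$$\ell_t(\hat x,\hat y;u,v)\ge\gamma\min(1,|\hat y-y|)^p\quad\text{for all }\hat x,\hat y,\tag{2.1}$$
$$\ell_t(x,y;\hat u,\hat v)\ge\gamma\min(1,|\hat v-v|_*)^q\quad\text{for all }\hat u,\hat v.\tag{2.2}$$
A condition with infinite exponent is omitted. We write $p',q'$ for the conjugate exponents, and
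$$\theta=\frac1p+\frac1q,\qquad \kappa=\frac1{1-\theta}\quad(\theta<1).$$

**Economic interpretation:** Condition (2.1) is a value loss assumption of the kind used in turnpike theory [10]. It holds with $p=2$ when the cost is a strongly convex function of the output plus any convex function, whatever the constraints. Condition (2.2) says that output can be adjusted at nearly its marginal cost, as 2-P2 shows.

In Sections 2 to 4, $C$ and $c$ denote positive constants depending only on $K,\gamma,p,q$.

**Proposition (2-P1):** Let two competitive sequences have differences $\Delta y_t,\Delta v_t$. Put
$$Q_t=\Delta v_t\cdot\Delta y_t,\qquad d_t=\min(1,|\Delta y_t|)^p+\min(1,|\Delta v_t|_*)^q,$$
omitting terms with infinite exponent. Then $Q_t-Q_{t-1}\ge\gamma d_t$.

**Proof:** Evaluate $\ell_t$ at the quantities of each sequence and the prices of the other. The two values add up to $Q_t-Q_{t-1}$. Apply (2.1) to one and (2.2) to the other. ∎

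The use of $Q_t$ as a Lyapunov function goes back to [2] and [12].

**Proposition (2-P2):** If $q<\infty$, $\ell_t(x,y;u,v)=0$ and $|e|\le\gamma$, then
$$f_t(x,y+e)\le f_t(x,y)+v\cdot e+C|e|^{q'} .$$

**Proof:** Since $f_t$ equals its biconjugate,
$$f_t(x,y+e)-f_t(x,y)-v\cdot e=\sup_{\hat u,\hat v}\{(\hat v-v)\cdot e-\ell_t(x,y;\hat u,\hat v)\}.\tag{2.3}$$
Let $s=|\hat v-v|_*$. For $s\ge1$, convexity and (2.2) give $\ell_t\ge\gamma s$, so the expression in braces is nonpositive. For $s\le1$ it is at most $s|e|-\gamma s^q\le\gamma^{-1/(q-1)}|e|^{q'}$. ∎

## 3. Finite Horizon Programs

**Definition (3-D1):** The *closed program* on $[r,s]$ minimizes $\sum_{t=r+1}^sf_t(y_{t-1},y_t)$ subject to $y_r=y_s=0$. The *open program* requires only $y_r=0$. These correspond to 6-D2 and 6-D4 of [4].

**Proposition (3-P1):** Both programs have optimal paths. Every optimal path has prices $v_{r+1},\dots,v_s$ such that:

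(a) $y_{r+1}$ minimizes $f_{r+1}(0,y)-v_{r+1}\cdot y$;

(b) $(y_t,v_t)$ is competitive on $[r+1,s]$;

(c) $|y_t|+|v_t|_*\le R:=2K^2+4K$ for $r<t\le s$.

**Proof:** The zero path is feasible, so A1 and A3 give a minimizer.

Treat the inputs $x_t$ as separate variables, with $x_{r+1}=0$, and perturb the balances to $y_t-x_{t+1}=b_t$. In the closed program put $x_{s+1}=0$. In the open program omit the last balance and put $v_s=0$. The optimal value is convex in $(b_t)$. It is bounded below by A3, and bounded above near zero by A2. A subgradient at zero supplies prices satisfying (a) and (b).

Put $N_t=|y_t|+|v_t|_*$, $\Phi_t=v_t\cdot y_t$ and $\Phi_r=0$. Then $\Phi_s=0$ and $|\Phi_t|\le N_t^2/4$. At the given prices, $(y_{t-1},y_t)$ is at least as profitable as every $(0,b)$ with $|b|\le1$. Hence A2 and A3 give
$$\Phi_t-\Phi_{t-1}\ge N_t-2K.\tag{3.1}$$
In particular, $|\Phi_t|>K^2$ implies $\Phi_{t-1}<\Phi_t$.

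A value below $-K^2$ would therefore persist back to date $r$, which is impossible. Also, either $\Phi_t\le K^2$, in which case $\Phi_{t-1}\le K^2+2K$, or $\Phi_{t-1}<\Phi_t$. Backward induction gives $\Phi_t\le K^2+2K$. Inserting both bounds in (3.1) proves (c). ∎

**Proposition (3-P2):** Let two sequences be competitive on $[a-k,b+k]$, with $k\ge1$, and satisfy the bound (c). Then
$$\sum_{t=a+1}^bd_t\le\begin{cases}Ck^{1-\kappa},&\theta<1,\\ Ce^{-ck},&\theta=1.\end{cases}$$

**Proof:** With the convention that a zeroth power is 1,
$$|\Delta y_t|\le2Rd_t^{1/p},\qquad|\Delta v_t|_*\le2Rd_t^{1/q}.\tag{3.2}$$
For $\theta=0$ there is nothing to prove. Otherwise, 2-P1 and (3.2) give
$$Q_t-Q_{t-1}\ge c|Q_t|^{1/\theta},\qquad|Q_t|\le4R^2 .$$
So the dates at which $Q$ has a given sign and $A\le|Q|<2A$ are consecutive, and there are at most $1+A^{1-1/\theta}/c$ of them.

Let $t\in\{a,b\}$ and $Q_t\ne0$. Since $Q$ is nondecreasing, there are at least $k$ dates at which $Q$ has the sign of $Q_t$ and $|Q|\ge|Q_t|$. Sum the preceding count over $A=2^i|Q_t|\le4R^2$, $i\ge0$. This gives
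$$k\le C|Q_t|^{1-1/\theta}\quad(\theta<1),\qquad k\le C\bigl(1+\log(4R^2/|Q_t|)\bigr)\quad(\theta=1).$$
As $\theta/(1-\theta)=\kappa-1$, both $|Q_a|$ and $|Q_b|$ satisfy the asserted bound. Finally, $\gamma\sum_{t=a+1}^b d_t\le Q_b-Q_a$. ∎

## 4. Planning with a Reserve

The rule has two stages. First, overlapping plans are averaged, an idea taken from [8]. The average need not be feasible. Second, it is mixed with the reference path, using weights that change geometrically as in (4.1) of [4]. Here the weights rise in advance of each shortfall.

**Definitions (4-D1 to 3):** Let $h\ge8$, and put
$$n=\lfloor h/4\rfloor,\qquad\alpha=\frac{2R}{2R+1},\qquad L=8K(2R+1).$$
Ties in each minimization are broken using only its own data.

D1: For $j\ge0$, let $(y^j,v^j)$ solve the closed program on $[\max(0,(j-2)n),(j+2)n]$. The periods $jn<t\le(j+1)n$ form *block* $j$. For $jn\le t\le(j+1)n$ put
$$\omega_t=\frac{t-jn}n,\qquad z_t=(1-\omega_t)y^j_t+\omega_ty_t^{j+1}.$$
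Adjacent blocks give the same $z_t$ at their common end. Also $z_0=0$ and $|z_t|\le R$.

D2: Define the convex function
$$g_t(x,z)=\inf_y\{f_t(x,y)+L|z-y|\}.$$
By convexity, $f_t(z_{t-1},\cdot)$ is finite somewhere. So the infimum at $(z_{t-1},z_t)$ is attained, say at $y_t^\circ$. The *shortfall* is $s_t=z_t-y_t^\circ$.

D3: The *reserve rule* chooses the stocks $Y_t=(1-\lambda_{t+1})z_t$, where
$$\lambda_t=\max\Bigl\{\alpha^n,\ \sup_{i\ge1}\alpha^{|t-i|}\min(1,2|s_i|)\Bigr\}.$$

Terms with $|t-i|\ge n$ do not affect $\lambda_t$, and $s_i$ depends only on the periods before $i+3n$. So the rule has foresight $h$. It uses $K$, but not $p$, $q$ or $\gamma$.

**Proposition (4-P1):** The path $Y$ is feasible, and
$$\sum_{t=1}^Tf_t(Y_{t-1},Y_t)\le\sum_{t=1}^Tg_t(z_{t-1},z_t)+2KT\alpha^n+4KR .$$

**Proof:** We have $\alpha\le\lambda_{t+1}/\lambda_t\le1/\alpha$, and hence $|\lambda_{t+1}-\lambda_t|\le\lambda_t/(2R)$. Moreover, either $\lambda_t=1$ or $2|s_t|\le\lambda_t$. Therefore
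$$b_t=\frac{(1-\lambda_t)s_t+(\lambda_t-\lambda_{t+1})z_t}{\lambda_t}$$
has norm at most 1. By construction,
$$(Y_{t-1},Y_t)=(1-\lambda_t)(z_{t-1},y^\circ_t)+\lambda_t(0,b_t).$$
Now A1 to A3 give $f_t(Y_{t-1},Y_t)\le f_t(z_{t-1},y_t^\circ)+2K\lambda_t$. Summing geometric series, separately for $i\le T$ and $i>T$, we find
$$\sum_{t=1}^T\lambda_t\le T\alpha^n+4(2R+1)\sum_{i=1}^T|s_i|+2R .$$
The choice of $L$ completes the proof. ∎

**Theorem (4-P2):** On every regular program with curvature $(p,q,\gamma)$, and for every $T$, the reserve rule satisfies
$$\mathrm{Reg}_T\le\begin{cases}C+CTh^{-\kappa},&\theta<1,\\ C+CTe^{-ch},&\theta=1.\end{cases}$$
The constants do not depend on $m$ or on the norm.

**Proof:** Let $(y^*,v^*)$ solve the open program on $[0,T]$, and write $f_t^*=f_t(y^*_{t-1},y^*_t)$. By 4-P1 it suffices to bound $\sum_{t\le T}(g_t(z_{t-1},z_t)-f_t^*)$.

*One period.* Let $t\le T$ lie in block $j$. Write $(y,v)$ for plan $j$ and $(\hat y,\hat v)$ for plan $j+1$. Put $\omega=(t-1-jn)/n$ and $e=(\hat y_t-y_t)/n$. Then
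$$(z_{t-1},z_t)=(1-\omega)(y_{t-1},y_t+e)+\omega(\hat y_{t-1},\hat y_t+e).\tag{4.1}$$

The definition of $g_t$ gives
$$g_t(y_{t-1},y_t+e)\le f_t(y_{t-1},y_t)+v_t\cdot e+(L+R)|e|.$$
For $t\ge2$ the last term may be replaced by $C|e|^{q'}$. This is immediate if $q=\infty$ or $|e|>\gamma$, and otherwise follows from 2-P2 and $g_t\le f_t$.

By 3-P1 we also have
$$f_t(y_{t-1},y_t)-f_t^*\le v_t\cdot(y_t-y^*_t)-v_{t-1}\cdot(y_{t-1}-y^*_{t-1}),$$
where the last product is read as zero for $t=1$. Both estimates hold for $(\hat y,\hat v)$ as well.

Put $B_0=0$ and
$$B_t=(1-\omega_t)\,v_t\cdot(y_t-y_t^*)+\omega_t\,\hat v_t\cdot(\hat y_t-y^*_t).$$
Adjacent blocks give the same value at their common end, and $|B_t|\le2R^2$. Apply convexity of $g_t$ to (4.1), and use $\omega_t=\omega+1/n$. For $t\ge2$ this yields
$$g_t(z_{t-1},z_t)-f^*_t\le B_t-B_{t-1}+\frac1n(\hat v_t-v_t)\cdot\bigl[\omega(\hat y_t-y_t)-(\hat y_t-y_t^*)\bigr]+C|e|^{q'}.$$
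The last two terms are together at most
$$\rho_t=\frac1n|\hat v_t-v_t|_*\bigl(|\hat y_t-y_t|+|\hat y_t-y^*_t|\bigr)+Cn^{-q'}|\hat y_t-y_t|^{q'}.\tag{4.2}$$
In particular $\rho_t\le C/n$. For $t=1$ the same calculation, with the term $(L+R)|e|$, gives an error of at most $C/n$.

*One block.* Block 0 contributes an error of at most $C$. So do the blocks with $jn<T<(j+2)n$, of which there are at most two.

For every other block, all three sequences are competitive on $[(j-1)n+1,(j+2)n]$. Let $D_t$ be the sum of the quantities $d_t$ for the pairs $(y,\hat y)$ and $(\hat y,y^*)$. By (3.2) and (4.2),
$$\rho_t\le Cn^{-1}D_t^{\theta}+Cn^{-q'}D_t^{q'/p}.$$
Both exponents of $D_t$ lie in $[0,1]$.

Let $\theta<1$. By 3-P2 with $k=n-1$, the mean of $D_t$ over the block is at most $Cn^{-\kappa}$. By Jensen's inequality, the mean of $\rho_t$ is at most
$$Cn^{-1-\kappa\theta}+Cn^{-q'(1+\kappa/p)}.$$
Both terms have order $n^{-\kappa}$, because $1+\kappa\theta=\kappa$ and $1+\kappa/p=\kappa/q'$. If $\theta=1$, both exponents of $D_t$ equal 1, and the mean of $\rho_t$ is at most $Ce^{-cn}$.

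Summing over the blocks proves the theorem. ∎

## 5. The Value of Foresight

Our lower bounds use programs made of *episodes*. The cost in the first period of an episode does not depend on the input. So the regret is a sum of nonnegative regrets, one for each episode.

Each episode contains one or more unspecified signs. The distribution of a decision taken before a sign is visible depends neither on that sign nor on later ones. Suppose that some function of such a decision and of the sign averages at least $c$ over the two signs. Fixing the signs in order of appearance, we obtain one deterministic program on which each of these functions has expectation at least $c$. We call this *choosing the signs*.

**Proposition (5-P1):** For all $p,q\in[2,\infty]$ there are $K_0,\gamma_0,c_0>0$ with the following property. For every planner with foresight $h$ there is a regular program with $m=1$, constant $K_0$ and curvature $(p,q,\gamma_0)$ on which the loss is at least $c_0h^{-\kappa}$ if $\theta<1$, and at least $c_0\,10^{-h}$ if $\theta=1$.

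**Proof:** For $p<\infty$ define $\varphi$ by
$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(y)=p(p-1)\min(1,|y|)^{p-2}.$$
Thus $\varphi(y)=|y|^p$ on $[-1,1]$. For $p=\infty$ put $\varphi(y)=((|y|-1)^+)^2$.

An episode has $n=h+2$ periods, a sign $\sigma$, and a parameter $b\in\,]0,1]$. Its costs are
$$f_1=\varphi(y),\qquad f_t=\varphi(y)+|y-x|^{q'}\quad(1<t<n),\qquad f_n=\varphi(y)+|y-x|^{q'}-\sigma by .$$

*The hypotheses.* Since $\varphi$ grows quadratically, A1 to A3 hold with a constant independent of $h$ and $b$. For $p<\infty$, integrating $\varphi''$ twice gives (2.1).

For $q<\infty$, the function $f_t(x,\cdot)$ is differentiable. The left side of (2.3) is at most a constant times $|e|^{q'}$ for $|e|\le1$. In (2.3), take $e$ with the sign of $\hat v-v$ and with size a small multiple of $\min(1,|\hat v-v|)^{q-1}$. This gives (2.2).

*The regret.* The planner chooses $y_1$ before seeing $\sigma$. Let $V_\sigma(y_1)$ be the least cost of the episode given $y_1$. These functions are convex, and $V_-(y)=V_+(-y)$. Hence the mean over $\sigma$ of $V_\sigma(y_1)-\min V_\sigma$ is at least
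$$G=V_+(0)-\min V_+ .$$
By choosing the signs, we make the loss at least $G/n$.

Let $\theta<1$. Use the constant path $y=(b/2n)^{1/(p-1)}$, or $y=1$ if $p=\infty$. It shows that
$$\min V_+\le-n(b/2n)^{p'} .$$
If $y_1=0$, then $y_n$ is the sum of the increments $w_t=y_t-y_{t-1}$. The cost is then at least $\sum_t(|w_t|^{q'}-bw_t)$. So $V_+(0)\ge-nb^q$ if $q<\infty$, and $V_+(0)\ge0$ if $q=\infty$.

Take $b=\varepsilon n^{-\kappa/q}$ with $0<\varepsilon<1$. Since $1+\kappa/q=\kappa/p'$,
$$G\ge\bigl((\varepsilon/2)^{p'}-\varepsilon^q\bigr)n^{1-\kappa},$$
where $\varepsilon^\infty=0$. The condition $\theta<1$ means $p'<q$, so the coefficient is positive for small $\varepsilon$.

Let $p=q=2$, and take $b=1$. The optimal path for $\sigma=+1$ satisfies
$$y_2=2y_1,\qquad y_{t+1}=3y_t-y_{t-1},\qquad4y_n-2y_{n-1}=1 .$$
It is positive and increasing, with $y_1\ge3^{1-n}/4$. Since the cost is quadratic, $G\ge y_1^2\ge9^{1-n}/16$. ∎

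**Theorem (5-P2)** (the value of foresight): Fix $p,q\in[2,\infty]$, $K\ge K_0$ and $\gamma\le\gamma_0$. Consider the regular programs with constant $K$ and curvature $(p,q,\gamma)$, in all dimensions and norms. Let $\mathcal L(h)$ be the infimum, over planners with foresight $h$, of the worst-case loss on this class. Then, as $h\to\infty$,
$$\mathcal L(h)\asymp h^{-1/(1-1/p-1/q)}\quad\text{if }(p,q)\ne(2,2),$$
and $\log(1/\mathcal L(h))\asymp h$ if $p=q=2$. The reserve rule attains all these orders.

**Proof:** Combine 4-P2 and 5-P1. ∎

**Economic interpretation:** Curvature in quantities and curvature in prices are equally valuable. The loss has order $1/h$ with neither, and order $1/h^2$ with quadratic curvature on one side. It is exponentially small with quadratic curvature on both. In particular, strong convexity and a uniform Slater condition do not suffice for exponential decay.

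The same three rates occur for primal-dual first order methods [3]. A correspondence between iterations and periods of foresight is used in [7].

## 6. Rolling Plans

**Definition (6-D1):** A *rolling planner* with foresight $h$ selects, in period $t$, a path $y_t,\dots,y_{t+h}$ of finite cost, and executes $y_t$. The path must minimize $\sum_{i=t}^{t+h}f_i(y_{i-1},y_i)$ among all paths with the same $y_{t-1}$ and $y_{t+h}$.

The terminal stock $y_{t+h}$ may depend in any way on everything seen so far, and on chance. So the definition covers every penalty or constraint on that stock, including the value of an artificial continuation.

We also consider rolling planners with *fixed revision dates*. These dates are set in advance, start at period 1, and are at most $h+1$ apart. A path is selected as above at each of them, and is followed until the next.

**Theorem (6-P1)** (no terminal condition attains the optimal order): Let $m\ge2$, with the Euclidean norm, and let $h\ge1$. For every rolling planner there is a regular program with $K=5000$ and curvature $(2,\infty,1)$ on which its loss is at least
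$$152\,\min\Bigl(1,\frac{\lfloor m/2\rfloor}{h+2}\Bigr).$$
For every rolling planner with fixed revision dates there is such a program, with $m=2$, on which its loss is at least $76/(h+1)$.

On all these programs the reserve rule loses at most $C/h^2$ for $h\ge8$, with an absolute constant $C$.

**Proof:** *One sector.* A sector has two goods $(a,z)$. An episode has $n=h+2$ periods. Write
$$k_t=2^{n-t}a_t,\qquad w_t=z_t-2z_{t-1}.$$
In every period we require $|a_t|\le2$ and $|z_t|\le60$. For $t\ge2$ we also require
$$|a_t|\le2k_{t-1},\qquad|w_t|\le k_{t-1}.\tag{6.1}$$
The cost in period $t$ is
$$a_t^2+(z_t-\zeta_t)^2+120\cdot2^{t-n}|w_t| ,$$
with the last term omitted for $t=1$. Here $\zeta_t=0$ for $t<n$, and $\zeta_n=\pm60$.

*The first plan makes no corrections.* The path selected in period 1 ends at $N=n-1$, so it is selected before the sign is visible. We claim that all its $w_t$ vanish.

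Replace $z_t$ by $\bar z_t=2^{t-N}z_N$. This preserves feasibility and the terminal stock. We have
$$|\bar z_t|\le60\cdot2^{t-N},\qquad|z_t-\bar z_t|\le\sum_{i=t+1}^N2^{t-i}|w_i| .$$
Therefore
$$\sum_{t=1}^N(\bar z_t^2-z_t^2)\le\sum_{t=1}^N2|\bar z_t||z_t-\bar z_t|\le80\sum_{i=2}^N2^{i-n}|w_i| .$$
The replacement saves $120\sum_{i=2}^N2^{i-n}|w_i|$ in the last cost term. Optimality forces all $w_i$ to be zero.

*The first plan keeps almost no capacity.* Define
$$\bar k_{n-1}=4,\qquad\bar k_{t-1}=2^{t-n-1}\bar k_t\quad(2\le t\le n-1).$$
Then $\bar k_{n-2}=1$ and $\bar k_t\le4^{t-n+2}$. By (6.1), $k_t\ge0$ for $t\le n-2$, and every feasible path satisfies
$$k_t\le2^{n-t+1}k_{t-1}.\tag{6.2}$$
The sequence $\bar k$ satisfies (6.2) with equality.

In the selected path, replace $k_t$ by $\min(k_t,\bar k_t)$ for $t\le n-2$. This preserves (6.1), since all $w_t$ vanish and $|a_{n-1}|\le2=2\bar k_{n-2}$. If anything changes, the cost falls. Hence the executed first stock has $k_1\le\bar k_1$.

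*The regret of an episode.* Whatever is done afterwards, (6.2) gives $k_t\le\bar k_t$ for $t\le n-1$. Consequently
$$|z_n-2^{n-1}z_1|\le\sum_{t=2}^n2^{n-t}\,\bar k_{t-1}\le8 .$$
So the episode costs at least $\bigl((|2^{n-1}z_1-\zeta_n|-8)^+\bigr)^2$. For one of the two signs this is at least $52^2$, so its mean over the signs is at least $1352$.

With perfect foresight, the path $a_t=0$, $z_t=2^{t-n}\zeta_n$ costs at most $60^2/3=1200$. By choosing the signs, we make the expected regret at least $152$ per episode.

*Many sectors.* Take $\min(\lfloor m/2\rfloor,n)$ sectors and add their costs. Sector $i$ starts its first episode in period $i$, and then repeats episodes without pause. Before that it is idle, which means that it has the costs and constraints of a first period. Any remaining good has the square of its output as cost.

A path that is optimal between its end points is optimal in each sector separately. So the preceding argument applies to every episode of every sector. This gives the first bound.

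For fixed revision dates use one sector. Start each episode at the first available revision date, with idle periods in between. Successive starts are at most $2h+2$ apart, which gives the second bound.

*The hypotheses.* Let the reference stock $\tilde y$ be $(2^{t-n},0)$ in a sector that is in period $t$ of an episode, and zero elsewhere. It does not depend on the signs. The active sectors are in distinct periods of their episodes. Hence $|\tilde y|\le2$, and the vector $\zeta$ of targets has norm at most $60$.

The reference inputs have $k_{t-1}=1$. So every output $\tilde y+b$ with $|b|\le1$ is feasible from them, at a cost of at most $63^2+240<5000$. Every cost is at least $|y-\zeta|^2\ge|y-\tilde y|-63$. Thus A1 to A3 hold when stocks are measured from $\tilde y$.

Each cost is $|y|^2$ plus a convex function, so (2.1) holds with $p=2$ and $\gamma=1$. The assertion about the reserve rule follows from 4-P2. ∎

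**Economic interpretation:** The good $a$ is a capacity to correct mistakes. A deterministic plan expects to make none, so it keeps only enough of $a$ to regrow the terminal stock. That deterministic plans put no value on flexibility is a familiar observation [14]. The theorem shows that terminal conditions cannot repair this defect. With $m\ge2h+4$ goods the loss is bounded away from zero, however large $h$ is.

We finally consider programs in which any admissible stock can be reached in one period.

**Definition (6-D2):** A regular program is *$\Lambda$-Lipschitz* if $f_t(x,y)=+\infty$ for $|y|>1$, and $f_t$ is finite and $\Lambda$-Lipschitz in each argument for $|x|,|y|\le1$. Let $W_s(y)$ be the least cost of a path from $y_0=0$ to $y_s=y$.

**Theorem (6-P2 and 3):**

P2: For every rolling planner there is a 7-Lipschitz program, in the maximum norm and with $K=12$, on which its loss is at least $m/(2(m+h+2))$.

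P3: Consider the rolling planner that minimizes, in period $t$,
$$\sum_{i=t}^{t+h}f_i(y_{i-1},y_i)-W_{t+h}(y_{t+h}).\tag{6.3}$$
On every $\Lambda$-Lipschitz program its loss is at most $16\Lambda(h+1)^{-1/(m+1)}$.

**Proof of P2:** We reveal a vertex $\sigma\in\{-1,1\}^m$ one coordinate at a time, as in the lower bound of [5]. An episode has $n=m+h+2$ periods. For $y\in[-1,1]^m$ put
$$f_t(x,y)=c_t|y-x|+5\max_{i\le\min(m,\,t-h-1)}|y^{(i)}-\sigma_i| ,$$
where $c_1=0$, $c_t=1+t/n$ for $t\ge2$, and an empty maximum is zero. The path $y_t=\sigma$ costs nothing.

Consider the path selected in period $t$, where $2\le t\le m+2$. Its penalty term vanishes at every date before $t+h$. Otherwise, correcting a deviation of size $d$ at that date would save $5d$ and cost at most $4d$.

Since $c_t$ is strictly increasing, the selected path is also constant on $[t,t+h-1]$. Otherwise, moving at once to $y_{t+h-1}$ would be cheaper. Hence the executed stocks satisfy $y_{i+2}^{(i)}=\sigma_i$ for $1\le i\le m$.

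But $y_i$ is chosen before $\sigma_i$ is visible. By choosing the signs, we obtain $\mathbb E|y_{i+2}-y_i|\ge1$ for each $i$. Each move is counted at most twice in these inequalities, so an episode has expected cost at least $m/2$.

**Proof of P3:** Let $r_t$ be the cost incurred before period $t$ plus the minimum of (6.3). Then $r_1=0$.

Fix a date $s\ge1$. For $\tau\ge s$ and $|z|\le1$ put
$$H_\tau(z)=W_s(z)+\min\Bigl\{\sum_{i=s+1}^\tau f_i(y_{i-1},y_i)-W_\tau(y_\tau):\ y_s=z\Bigr\}.$$
This function has minimum zero and is $2\Lambda$-Lipschitz, so $0\le H_\tau\le4\Lambda$. It is nondecreasing in $\tau$, because $W_{\tau+1}(\hat y)\le W_\tau(y)+f_{\tau+1}(y,\hat y)$.

Let $s-h\le t\le s$. Let $z$ be the stock at date $s$ on the path selected in period $t$. Then $r_t$ equals the total cost up to date $s$ along that path, minus $W_s(z)$, plus $H_{t+h}(z)$. In the next period the planner may follow the same path up to date $s$. Therefore
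$$r_{t+1}-r_t\le\sup_z\bigl(H_{t+h+1}(z)-H_{t+h}(z)\bigr).\tag{6.4}$$

Put $\nu=(h+1)^{1/(m+1)}$. If $\nu\ge3$, the unit ball has a $(3/\nu)$-net of at most $(1+2\nu/3)^m\le\nu^m$ points. Passing to the net changes each supremum in (6.4) by at most $12\Lambda/\nu$. At each net point the increments add up to at most $4\Lambda$. So the sum of (6.4) over $s-h\le t\le s$ is at most
$$\frac{12\Lambda(h+1)}\nu+4\Lambda\nu^m=\frac{16\Lambda(h+1)}\nu .$$
For $\nu<3$ the same bound holds, because each term is at most $4\Lambda$. Apply this bound for $s=h+1,\,2(h+1),\dots$.

Finally, take $s=t=T$ in the expression for $r_t$. Since $H\ge0$ and $W_T$ varies by at most $2\Lambda$, we get $\mathrm{Reg}_T\le r_T+2\Lambda$. ∎

**Economic interpretation:** Rule (6.3) values the terminal stock at the least cost at which it could have been produced from the initial date. It requires no forecast, stationarity or turnpike property.

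**Note:** The function $W_s$ is the work function of on-line optimization [1]. Because it enters with a negative sign, (6.3) is in general not a convex problem. Together, 6-P2 and 6-P3 show that terminal conditions can make the loss on Lipschitz programs tend to zero for each fixed $m$, but not uniformly in $m$. The two bounds do not match, and we have not determined the best rate of a rolling planner for fixed $m$.

## REFERENCES

[1] Borodin, A., Linial, N. and Saks, M. E. "An Optimal On-Line Algorithm for Metrical Task System," J. ACM, 1992.

[2] Cass, D. and Shell, K. "The Structure and Stability of Competitive Dynamical Systems," J. Economic Theory, 1976.

[3] Chambolle, A. and Pock, T. "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," J. Math. Imaging and Vision, 2011.

[4] Evers, J. J. M. "A Duality Theory for Convex ∞-Horizon Programming," Cowles Foundation Discussion Paper 392, 1975.

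[5] Friedman, J. and Linial, N. "On Convex Body Chasing," Discrete and Computational Geometry, 1993.

[6] Grinold, R. C. "Model Building Techniques for the Correction of End Effects in Multistage Convex Programs," Operations Research, 1983.

[7] Li, Y., Qu, G. and Li, N. "Online Optimization with Predictions and Switching Costs: Fast Algorithms and the Fundamental Limit," IEEE Trans. Automatic Control, 2021.

[8] Lin, M., Liu, Z., Wierman, A. and Andrew, L. L. H. "Online Algorithms for Geographical Load Balancing," International Green Computing Conference, 2012.

[9] Lin, Y., Hu, Y., Qu, G., Li, T. and Wierman, A. "Bounded-Regret MPC via Perturbation Analysis: Prediction Error, Constraints, and Nonlinearity," NeurIPS, 2022.

[10] McKenzie, L. W. "Turnpike Theory," Econometrica, 1976.

[11] Na, S. and Anitescu, M. "Exponential Decay in the Sensitivity Analysis of Nonlinear Dynamic Programming," arXiv:1912.06734.

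[12] Rockafellar, R. T. "Saddle Points of Hamiltonian Systems in Convex Lagrange Problems Having a Nonzero Discount Rate," J. Economic Theory, 1976.

[13] Shin, S. and Zavala, V. M. "Diffusing-Horizon Model Predictive Control," arXiv:2002.08556.

[14] Wallace, S. W. "Decision Making under Uncertainty: Is Sensitivity Analysis of Any Use?" Operations Research, 2000.

## LIST OF SYMBOLS

$m$: number of goods

$h$: number of periods visible beyond the current one

$f_t,\ f_t^d,\ \ell_t$: primal cost, dual cost, value loss

$K$: regularity constant

$R=2K^2+4K$: bound on optimal stocks and prices

$p,\ q,\ \gamma$: curvature exponents and curvature constant

$\theta=1/p+1/q$ and $\kappa=1/(1-\theta)$

$p'$: conjugate exponent, with $1/p+1/p'=1$

$\mathbf 1$: vector of ones

$x^+$: positive part, taken in each component

$F\asymp G$: the ratio $F/G$ stays between two positive constants
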